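# A separation theorem for mappings without internal points, lexicographic multipliers and Banach lattices

Claude

*Autonomous unpublished manuscript*

Altman's general separation theorem for mappings ([1], Theorem 1) leads to the following four questions:

(a) Necessary and sufficient conditions for separation in the absence of internal points.

(b) Separation by measurable orderings.

(c) The cones for which Altman's condition suffices by itself.

(d) The number of multipliers needed for strict separation.

Ad (a). Altman's theorem extends those of Mazur and Orlicz [16] and Mil'man [17]. From a condition on finite non-negative combinations it derives one non-trivial pair of separating functionals, provided that a certain convex set has an internal point. Other separation theorems use the intrinsic core (see [5]) or the quasi relative interior [2] instead.

Without any such hypothesis one can separate lexicographically. In finite dimension finitely many functionals suffice [8], [15]. In general linear spaces one uses linearly ordered families of functionals (Klee [11], Gorokhovik [7]) or mappings into ordered spaces (Scott [22]). Such a family need not have a first member, and its members need not be continuous, so it may contain no solution of Altman's problem. We determine when the family can be chosen well ordered and continuous. A related phenomenon was found by Russell [21], who obtained well-ordered representations of preferences from a countable independence axiom.

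Ad (b). By Zorn's lemma, Altman's condition is equivalent to separation by a total preordering. This argument gives no information on the measurability of the preordering.

Ad (c). Consider the finitely supported sequences whose last non-zero term is positive. It is classical that no non-zero linear functional is non-negative on all of them (see [22], Example 3.8). Hence the internal point cannot always be omitted, and one may ask for which cones it can.

Ad (d). In finite dimension this question belongs to the facial reduction of Borwein and Wolkowicz [3], whose length was studied by Sturm [23]. Separation by a single strictly positive functional is the subject of the theorems of Kreps [12] and Yan [24]. In the norm topology such a theorem is known for weakly Lindelöf Banach spaces admitting a strictly positive functional [10], [19], for $L^\infty$ [19], [4], and for Banach ideal spaces over a $\sigma$-finite measure [20]. It fails for $l^1(\mathbb R_+)$ [10]. Rokhlin [19] asked for a description of the Banach lattices in which it holds.

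The main result is Theorem 1 in section 3. It holds in all locally convex spaces, and so in all linear spaces, with no interiority or closedness assumption. It states that Altman's condition, extended from finite combinations to their increasing limits, is necessary and sufficient for strict lexicographic separation by a well-ordered family of continuous pairs. In metrizable spaces the extension consists in admitting convergent series. Theorem 1 also identifies the vectors on which all separating families vanish, and it contains Altman's theorem.

In section 4 we show that in Fréchet spaces the same condition is equivalent to separation by a total preordering which has the Baire property in every closed subspace. In particular, a cone in a separable Fréchet space extends to a Borel total ordering exactly when no non-trivial series of its elements has sum zero.

Section 5 answers (c). The internal point can be omitted for all mappings if and only if some finite-dimensional subspace majorizes the whole space.

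Section 6 gives the least length of a strictly separating family in separable normed spaces. Every non-zero countable ordinal occurs, already for bounded linear mappings in Hilbert spaces.

In section 7 we prove that the Kreps-Yan property of a Banach lattice depends only on its Boolean algebra of bands, and we give the exact condition on that algebra. This extends the theorem of [20] and yields counterexamples among the spaces of continuous functions. We do not obtain a structural classification of the algebras satisfying the condition.

To our knowledge these characterizations are new. Borrowed arguments are indicated where they occur.

Throughout, $E,Y,Z$ are real linear spaces. The spaces $Y,Z$ are ordered by wedges $K_Y,K_Z$ (see Appendix), where $K_Y\ne\{0\}$ and $K_Y\cap(-K_Y)=\{0\}$. We put
$$V=Y\times Z,\qquad K=K_Y\times K_Z .$$
The spaces $Y,Z$ carry Hausdorff locally convex topologies, and functionals are linear and continuous. A space without topology is given its finest locally convex topology. In that topology all linear functionals are continuous, and internal points of convex sets are interior points.

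**1. Separation problem.** Let $X_0,X_1,X_2\subset E$, and let
$$c_i=(a_i,b_i)\colon X_i\to Y\times Z,\qquad i=0,1,2,$$
be arbitrary mappings. We identify a pair $(y^*,z^*)$ with the functional $f(y,z)=y^*(y)+z^*(z)$. It is a *separating pair* if
$$f\ge0\ \text{ on } K\cup c_2(X_2),\qquad f=0\ \text{ on } c_0(X_0),\qquad f\le0\ \text{ on } c_1(X_1).\tag{1}$$
Altman's problem is to decide when a non-zero separating pair exists. His functionals are the negatives of ours.

Definition. A *scale* of length $\theta$, where $\theta$ is an ordinal, is a family $T=(f_\alpha)_{\alpha<\theta}$ of functionals. We write $Tv=(f_\alpha(v))_{\alpha<\theta}$. The space $\mathbb R^\theta$ is ordered lexicographically: $r\succ0$ means that $r\ne0$ and the first non-zero coordinate of $r$ is positive. A scale on $V$ is *separating* if
$$T\succeq0\ \text{ on } K\cup c_2(X_2),\qquad T=0\ \text{ on } c_0(X_0),\qquad T\preceq0\ \text{ on } c_1(X_1).\tag{2}$$
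It is *strict* if $T(y,0)\succ0$ for all $y\in K_Y\setminus\{0\}$.

A pair is a scale of length one. The first non-zero member of a separating scale satisfies (1), and so solves Altman's problem.

**2. Assumptions.** Let $C$ be the wedge of all finite sums
$$\sum_j t_j''c_2(x_j'')-\sum_j t_j^0c_0(x_j^0)-\sum_j t_j'c_1(x_j')+k,\tag{3}$$
where $x_j''\in X_2$, $x_j^0\in X_0$, $x_j'\in X_1$, $t_j',t_j''\ge0$, $t_j^0\in\mathbb R$ and $k\in K$. Since $\{v:Tv\succeq0\}$ is a wedge, a scale is separating if and only if $T\succeq0$ on $C$.

A generalized sequence $(w_i)$ of elements of $C$ is *increasing* if $w_j-w_i\in C$ whenever $i\le j$. Let $C^\uparrow$ be the set of limits of such generalized sequences. Let $C^\sigma$ be the set of sums of convergent series with terms in $C$. Then
$$C\subset C^\sigma\subset C^\uparrow\subset\overline C .$$
We consider three conditions, each required for all $y\in K_Y\setminus\{0\}$:
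$$(-y,0)\notin C,\tag{4}$$
$$(-y,0)\notin C^\uparrow,\tag{5}$$
$$(-y,0)\notin\overline C.\tag{6}$$

Condition (4) is condition (10) of [1]. Indeed, the normalization of the coefficients made there is immaterial by homogeneity. In [1] the mapping $c_0$ is odd, and some points of $X_1$ and $X_2$ are discarded. Under the assumptions of section 2 of [1], each discarded generator of $C$ majorizes a retained one, so the wedge is unchanged. We shall not need those assumptions.

Condition (4) alone does not give separation. Take $Y=l^2$ with its usual cone, $Z=\{0\}$, $X_0=X_1=\emptyset$, and let $c_2$ have the values $g_n=\frac12e_{n+1}-e_n$. The last non-zero coordinate of a non-trivial finite non-negative combination of the $g_n$ is positive, so (4) holds. A separating functional satisfies $f(e_{n+1})\ge2f(e_n)\ge0$ and is therefore zero. Condition (5) detects this, since $-e_1=\sum_n2^{1-n}g_n$.

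**3. The general separation theorem.** The next two lemmas hold for any wedge $C$ in a locally convex space $V$. The metrizable case of the first is the approximation argument used by Lifshits [13] and Jameson [9] for convex series.

LEMMA 1. *Let $M$ be a linear subspace in which $C\cap M$ is dense. Then $M\subset C^\uparrow$. If $V$ is metrizable, then $M\subset C^\sigma$.*

Proof. Let $v\in M$. Let $I$ be the set of non-empty finite families of neighbourhoods of zero, directed by inclusion. We define $w_i\in C\cap M$ by induction on the number of members of $i\in I$.

Let $s_i$ be the sum of the $w_j$ over all $j\in I$ with $j\subsetneq i$. By density there is $d_i\in C\cap M$ with
$$s_i+d_i-v\in\bigcap_{U\in i}U .$$
Put $w_i=s_i+d_i$. Then $w_i-w_j\in C$ for $j\subset i$, and $w_i\to v$.

In the metrizable case take a decreasing base $(U_n)$ of neighbourhoods of zero. Choose successively $d_n\in C\cap M$ with $d_1+\dots+d_n-v\in U_n$. Then $v=\sum_nd_n$. ∎

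LEMMA 2. *If a scale satisfies $T\succeq0$ on $C$, then $T\succeq0$ on $C^\uparrow$.*

Proof. Let $v$ be the limit of an increasing generalized sequence $(w_i)$ in $C$. If $Tw_i=0$ for all $i$, then $Tv=0$.

Otherwise let $\alpha$ be the least ordinal such that $f_\alpha(w_{i_0})\ne0$ for some $i_0$. The functionals $f_\beta$ with $\beta<\alpha$ vanish on all $w_i$, hence on their differences and on $v$. Since $T\succeq0$ on $C$, it follows that $f_\alpha(w_{i_0})>0$ and $f_\alpha(w_i-w_{i_0})\ge0$ for $i\ge i_0$. In the limit, $f_\alpha(v)\ge f_\alpha(w_{i_0})>0$. ∎

THEOREM 1. *Let $Y,Z$ be locally convex spaces, and let the sets $X_i$ and the mappings $c_i$ be arbitrary. Put $L=C^\uparrow\cap(-C^\uparrow)$.*

(i) *Every separating scale vanishes on $L$, and there is a separating scale whose kernel is exactly $L$. The set $L$ is a closed linear subspace, and $C\cap L$ is dense in it.*

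(ii) *A strict separating scale exists if and only if* (5) *holds.*

(iii) *A non-zero separating pair exists if and only if $C^\uparrow\ne V$. In particular,* (5) *is sufficient for this.*

(iv) *If $Y,Z$ are metrizable, then $C^\uparrow$ may be replaced by $C^\sigma$ throughout. Thus a strict separating scale exists if and only if*
$$y\in K_Y,\quad w_n\in C,\quad (y,0)+\sum_{n=1}^\infty w_n=0\qquad\text{imply}\qquad y=0.\tag{7}$$

Proof. (i) Suppose that $f_\beta$ has been chosen for all $\beta<\alpha$. Put
$$V_\alpha=\bigcap_{\beta<\alpha}\ker f_\beta,\qquad V_0=V .$$
If $C\cap V_\alpha$ is dense in $V_\alpha$, we stop. Otherwise take $v\in V_\alpha$ outside the closure of this wedge. Choose a functional $f_\alpha$ on $V$ which is non-negative on $C\cap V_\alpha$ and negative at $v$.

The closed subspaces $V_\alpha$ decrease strictly, so the process stops at some ordinal $\theta$. The scale $T=(f_\alpha)_{\alpha<\theta}$ has kernel $V_\theta$. Let $w\in C\setminus V_\theta$, and let $\alpha$ be the first index with $f_\alpha(w)\ne0$. Then $w\in C\cap V_\alpha$, so $f_\alpha(w)>0$. Hence $T$ is separating.

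Since $C\cap V_\theta$ is dense in $V_\theta$, Lemma 1 gives $V_\theta\subset L$. On the other hand, let $T'$ be any separating scale and let $v\in L$. Lemma 2 gives $T'v\succeq0$ and $T'(-v)\succeq0$, so $T'v=0$. Taking $T'=T$, we obtain $L=V_\theta$.

(ii) By (i), a strict separating scale exists if and only if $(y,0)\notin L$ for all $y\in K_Y\setminus\{0\}$. As $(y,0)\in C$, this is (5).

(iii) If $C^\uparrow\ne V$, then $L\ne V$. Thus $\theta\ge1$, and $f_0$ is a non-zero separating pair. Conversely, a non-zero separating pair is non-negative on $C^\uparrow$, so $C^\uparrow\ne V$.

(iv) Lemma 1 gives $L\subset C^\sigma$, whence $L=C^\sigma\cap(-C^\sigma)$. The proofs of (ii) and (iii) now apply to $C^\sigma$. ∎

Remark 1. Altman's theorem follows from (iii). His set $W$ is contained in $C$. If $W$ has an internal point, then $C$ has an interior point in the finest locally convex topology. By (4) we have $C\ne V$, so $C$ is not dense (see Appendix), and $C^\uparrow\ne V$.

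Taken alone, (iii) is a reformulation, by Lemma 1, of the non-density of $C$. The substance of the theorem lies in (i) and (ii), where $C^\uparrow$ cannot be replaced by $\overline C$. The lexicographic cone of the plane already shows this.

Remark 2. In finite dimension a dense wedge is the whole space. Hence $L\subset C$, conditions (4) and (5) coincide, and (ii) is the classical lexicographic separation theorem.

Metrizability cannot be omitted in (iv). Give the space of finitely supported sequences its finest locally convex topology, and let $C=K_Y$ be the cone described under (c), with zero added. A convergent series lies in a finite-dimensional coordinate subspace, where the cone is lexicographic. So (7) holds by Lemma 2, although no non-zero separating pair exists.

Theorem 1 also gives an exact criterion for Lagrangian saddle-points.

COROLLARY 1. *Let $\varphi\colon X\to Y$ and $\psi\colon X\to Z$ be mappings into locally convex spaces, and let $\psi(x_0)\ge0$. Put $X_0=X_1=\emptyset$, $X_2=X$ and*
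$$c_2(x)=(\varphi(x_0)-\varphi(x),\,-\psi(x)).$$
*Then* (5) *holds if and only if there are scales $R$ on $Y$ and $\Lambda_0$ on $Z$, of equal length, with $R\succ0$ on $K_Y\setminus\{0\}$ and $\Lambda_0\succeq0$ on $K_Z$, such that*
$$R\varphi(x)+\Lambda_0\psi(x)\preceq R\varphi(x_0)+\Lambda_0\psi(x_0)\preceq R\varphi(x_0)+\Lambda\psi(x_0)$$
*for all $x\in X$ and all scales $\Lambda$ of that length with $\Lambda\succeq0$ on $K_Z$.*

Proof. Write $T(y,z)=Ry+\Lambda_0z$. The relation $Tc_2(x_0)\succeq0$ forces $\Lambda_0\psi(x_0)=0$, and so does the right-hand inequality with $\Lambda=0$. Once $\Lambda_0\psi(x_0)=0$, the right-hand inequality is automatic, and the left-hand one reads $Tc_2(x)\succeq0$. Apply Theorem 1(ii). ∎

**4. Separation by measurable orderings.** We say that a wedge $P$ is a *separating ordering* if
$$C\subset P,\qquad P\cup(-P)=V,\qquad(-y,0)\notin P\ \text{ for } y\in K_Y\setminus\{0\}.$$
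Such a wedge exists exactly when (4) holds, since the ordering of $V/(C\cap-C)$ extends to a total one. The next theorem shows that in Fréchet spaces scales succeed whenever a measurable separating ordering does.

THEOREM 2. *Let $Y,Z$ be Fréchet spaces. Condition* (7) *holds if and only if there is a separating ordering $P$ such that $P\cap M$ has the Baire property in $M$ for every closed subspace $M$ of $V$.*

*If $Y,Z$ are also separable, then* (7) *is equivalent to the existence of a Borel separating ordering, and to the existence of a strict separating scale of countable length.*

Proof. Assume (7). Let $T$ be the scale constructed in Theorem 1, and put $P=\{v:Tv\succeq0\}$. This is a separating ordering. Let $M$ be a closed subspace. If $T$ vanishes on $M$, then $P\cap M=M$. Otherwise let $f_\alpha$ be the first member of $T$ which does not vanish on $M$. Then $P\cap M$ differs from the open subset $\{v\in M:f_\alpha(v)>0\}$ of $M$ by a subset of a closed hyperplane of $M$. So it has the Baire property.

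If $V$ is separable, the strictly decreasing family of closed sets $V_\alpha$ is countable. Hence $\theta$ is countable, and
$$P=V_\theta\cup\bigcup_{\alpha<\theta}\{v\in V_\alpha:f_\alpha(v)>0\}$$
is a Borel set.

Conversely, let $P$ be a separating ordering with the stated Baire property. Every Borel separating ordering is of this kind. The subspace $L$ is a Fréchet space, and it is covered by $P\cap L$ and $-(P\cap L)$. Thus $P\cap L$ is not meagre in $L$. By Pettis' theorem the wedge $P\cap L$ has an interior point in $L$. It is also dense in $L$, because it contains $C\cap L$. Therefore $L\subset P$.

It follows that $(y,0)\notin L$ for $y\in K_Y\setminus\{0\}$. By Theorem 1 this is (7). ∎

COROLLARY 2. *Let $Y$ be a separable Fréchet space. The ordering given by $K_Y$ extends to a total vector ordering with a Borel positive cone if and only if $y_n\in K_Y$ and $\sum_ny_n=0$ imply $y_n=0$ for all $n$.*

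Proof. Take $Z=\{0\}$ and all $X_i$ empty. Then $C=K_Y$, and the stated condition is (7). If it holds, then $C\cap L=\{0\}$, so $L=\{0\}$ by density. The wedge $P$ constructed above then satisfies $P\cap(-P)=\{0\}$. The converse is contained in Theorem 2. ∎

COROLLARY 3. *If $Y,Z$ are Fréchet spaces and $C$ is a $G_\delta$-set, then Altman's condition* (4) *is necessary and sufficient for the existence of a strict separating scale.*

Proof. We use a standard category argument (compare [6]). For $v\in L$, the sets $C\cap L$ and $v-(C\cap L)$ are dense $G_\delta$-subsets of $L$. They therefore meet, and $v\in C$. Thus $L\subset C$, and (4) is equivalent to (5). ∎

**5. The cones for which finite systems suffice.** In this section $Y$ and $Z$ are linear spaces without topology.

THEOREM 3. *The following properties of $K_Y$ and $K_Z$ are equivalent:*

(i) *For every choice of $E$, of the sets $X_i$ and of the mappings $c_i$, condition* (4) *implies the existence of a non-zero separating pair.*

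(ii) *There is a finite-dimensional subspace $M$ of $V$ with $M+K=V$.*

Proof. The implication (ii)⇒(i) is classical in substance. By (4) we have $C\ne V$. Since $M+C=V$, the wedge $C\cap M$ is not all of $M$. So some non-zero functional on $M$ is non-negative on $C\cap M$. By the extension theorem of M. Riesz it extends to a functional which is non-negative on $C$.

Suppose now that (ii) fails. Let $\kappa$ be the least cardinality of a set $D$ with $\operatorname{span}D+K=V$. Then $\kappa$ is infinite. Write $D=\{s_\alpha:\alpha<\kappa\}$, and put
$$M_\alpha=\operatorname{span}\{s_\beta:\beta<\alpha\},\qquad\alpha\le\kappa .$$
By minimality, $M_\alpha+K\ne V$ for $\alpha<\kappa$.

Let $A$ be the set of $\alpha<\kappa$ for which at least one of $\pm s_\alpha$ lies outside $M_\alpha+K$. The set $A$ is unbounded in $\kappa$. Otherwise there is $\gamma<\kappa$ such that $M_{\alpha+1}+K=M_\alpha+K$ for all $\alpha\ge\gamma$. Transfinite induction then gives $M_\gamma+K=M_\kappa+K=V$, which is impossible.

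For $\alpha\in A$ choose $u_\alpha\in\{s_\alpha,-s_\alpha\}$ with
$$-u_\alpha\notin M_\alpha+K.\tag{8}$$
Take $E=V$, $X_0=X_1=\{0\}$ and
$$X_2=\{0\}\cup\bigcup_{\alpha\in A}(u_\alpha+M_\alpha).$$
Let each $c_i$ be the inclusion of $X_i$ in $V$.

To verify (4), suppose that
$$(y,0)+k+\sum_jt_j(u_{\alpha_j}+m_j)=0,$$
where $y\in K_Y$, $k\in K$, $t_j>0$ and $m_j\in M_{\alpha_j}$. If the sum is not empty, let $\alpha$ be the greatest $\alpha_j$, and let $t>0$ be the sum of the corresponding $t_j$. Then $-tu_\alpha\in M_\alpha+K$, contrary to (8). So the sum is empty, and $y\in K_Y\cap(-K_Y)=\{0\}$.

Finally, let $f$ be a separating pair. For $\alpha\in A$ it is bounded below on the subspace $M_\alpha$, so it vanishes there. Since $A$ is unbounded, $f$ vanishes on $M_\kappa$. Thus $f\ge0$ on $M_\kappa+K=V$, and $f=0$. Hence (i) fails. ∎

Remark 3. If $K-K=V$, then every finite-dimensional subspace is majorized by the multiples of one element of $K$. In this case (ii) means that $K$ has an internal point. Since (ii) passes to each factor, (i) fails whenever $Y$ or $Z$ is an infinite-dimensional $L^p$, $1\le p<\infty$, with its usual cone.

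Remark 4. For closed cones in Fréchet spaces, Theorem 3 also holds with continuous pairs. Assume (ii), and let $B$ be a compact ball about zero in $M$. The closed sets $nB+K$ cover $V$, so one of them has an interior point. A linear functional which is non-negative on $K$ is bounded below on that set, and is therefore continuous.

**6. The length of a separating scale.** Define wedges $C_\alpha$ by
$$C_0=C,\qquad C_{\alpha+1}=C_\alpha\cap(-\overline{C_\alpha}),\qquad C_\lambda=\bigcap_{\alpha<\lambda}C_\alpha\ \text{ for limit }\lambda .$$
This is a transfinite form of facial reduction [3]. By the separation theorem, $C_{\alpha+1}$ consists of those $v\in C_\alpha$ which are annihilated by every functional that is non-negative on $C_\alpha$.

THEOREM 4. *Let $Y,Z$ be separable normed spaces. A strict separating scale of length $\theta$ exists if and only if*
$$C_\theta\cap(K_Y\times\{0\})=\{0\}.\tag{9}$$
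*Every countable ordinal $\theta\ge1$ is the least such length for some problem in which $Y=l^2(\theta)$ and $Z=l^2$ have their usual cones, $X_1=X_2=\emptyset$, and $c_0$ is a bounded linear operator on $X_0=l^2$.*

Proof. Let $(f_\beta)_{\beta<\theta}$ be a separating scale, and let $\alpha<\theta$. If all $f_\beta$ with $\beta<\alpha$ vanish on $C_\alpha$, then $f_\alpha\ge0$ on $C_\alpha$, and so $f_\alpha=0$ on $C_{\alpha+1}$. By induction the scale vanishes on $C_\theta$. Thus (9) is necessary.

For the converse we apply the usual exhaustion argument (see [19]) at each step. Consider the open sets $\{g>0\}$, where $\|g\|\le1$ and $g\ge0$ on $C_\alpha$. They cover the separable metric space $C_\alpha\setminus C_{\alpha+1}$, so a sequence $(g_n)$ of these functionals suffices. Then
$$f_\alpha=\sum_n2^{-n}g_n$$
is positive on $C_\alpha\setminus C_{\alpha+1}$ and zero on $C_{\alpha+1}$. The scale $(f_\alpha)_{\alpha<\theta}$ is therefore zero on $C_\theta$ and lexicographically positive on $C\setminus C_\theta$. Under (9) it is strict.

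To construct the examples, let $(e_\alpha)_{\alpha<\theta}$ be the unit vectors of $l^2(\theta)$. Arrange the vectors
$$e_\alpha\quad(\alpha<\theta),\qquad e_\alpha-ke_\beta\quad(\alpha<\beta<\theta,\ k\in\mathbb N)$$
in a sequence $(v_n)$, allowing repetitions. Put
$$Ax=\sum_n2^{-n}x_n\frac{v_n}{\|v_n\|},\qquad c_0(x)=(Ax,-x).$$

Let $y_\alpha^*$ be the $\alpha$-th coordinate functional, and let $z_\alpha^*=y_\alpha^*\circ A$. The resulting scale vanishes on $c_0(X_0)$ and is strict. Each $v_n$ is lexicographically positive, so $Az\succeq0$ for $z\in K_Z$ by Lemma 2. Hence the scale is separating.

Now let $(y_\gamma^*,z_\gamma^*)_{\gamma<\eta}$ be any separating scale with $\eta<\theta$. Then $z_\gamma^*=y_\gamma^*\circ A$. Positivity on $K_Z$ gives $(y_\gamma^*(v_n))_{\gamma<\eta}\succeq0$ for all $n$.

We claim that $y_\gamma^*(e_\beta)=0$ whenever $\gamma<\eta$ and $\gamma<\beta<\theta$. Assume this for all indices below $\gamma$. The earlier functionals then vanish at both $e_\gamma$ and $e_\beta$, so
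$$0\le k\,y_\gamma^*(e_\beta)\le y_\gamma^*(e_\gamma)\qquad\text{for all } k .$$
This proves the claim. In particular, the scale vanishes at $(e_\eta,0)$, and it is not strict. ∎

**7. Strict separation by one pair in Banach lattices.** Condition (6) is always necessary for the existence of a strict separating pair. In separable normed spaces it is sufficient. This known fact is the case $\theta=1$ of Theorem 4. We now drop separability and assume that $Y$ is a Banach lattice with positive cone $K_Y$.

Let $\mathcal B(Y)$ be the Boolean algebra of bands of $Y$. By a *measure* on it we mean a finite, non-negative, finitely additive function. A seminorm $p$ *majorizes* a functional $f$ if $f(y)\le p(y)$ for all $y$.

THEOREM 5. *For a Banach lattice $Y\ne\{0\}$ the following are equivalent:*

(i) *For every normed space $Z$, every $K_Z$, and all sets $X_i$ and mappings $c_i$, condition* (6) *implies the existence of a strict separating pair.*

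(ii) *$Y$ has the Kreps-Yan property: for every closed wedge $C\supset K_Y$ with $C\cap(-K_Y)=\{0\}$, some strictly positive functional is non-negative on $C$.*

(iii) *Every continuous lattice norm on $Y$ majorizes a strictly positive functional.*

(iv) *Let $Q$ be any convex set of measures on $\mathcal B(Y)$ which is compact for pointwise convergence. If each non-zero band has positive measure for some member of $Q$, then one member of $Q$ is positive on all non-zero bands.*

*In particular, these properties depend only on the Boolean algebra $\mathcal B(Y)$.*

We need a lemma. Its first part is standard, and its second part is a variant of Lemma 3 of [20].

LEMMA 3. *Let $H$ be a Banach lattice.*

(α) *Let $p$ be a continuous lattice norm on $H$. A positive linear functional on a vector sublattice, majorized by $p$, has a positive extension to $H$ which is majorized by $p$.*

(β) *Let $Q$ be a non-empty weak\* compact convex set of positive functionals, and put $p_Q(y)=\max_{g\in Q}g(|y|)$. If $p_Q$ majorizes $f$, then $g-f$ is positive for some $g\in Q$.*

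Proof. For (α), note that $f(y)\le f(y^+)\le p(y^+)$ on the sublattice. Apply the Hahn-Banach theorem with the sublinear functional $y\mapsto p(y^+)$.

If (β) fails, then $f$ lies outside the weak\* closed convex set $Q-H^*_+$. So there is $y\in H$ with $f(y)>g(y)-h(y)$ for all $g\in Q$ and $h\in H^*_+$. This forces $h(y)\ge0$ for all such $h$. Hence $y\ge0$ and $f(y)>p_Q(y)$, a contradiction. ∎

For a continuous lattice norm $p$, let $Q(p)$ be the set of positive functionals majorized by $p$. It is convex and weak\* compact. By (α), applied to the sublattice $\mathbb Ry$, each $y>0$ satisfies $f(y)=p(y)>0$ for some $f\in Q(p)$.

Proof of Theorem 5. (i)⇒(ii). Take $Z=\{0\}$, $X_0=X_1=\emptyset$ and $X_2=C$, and let $c_2$ be the inclusion.

(ii)⇒(iii). The case $\dim Y=1$ is trivial. Otherwise $Y$ contains disjoint elements $u,u'>0$. The bands $B_1=\{u\}^{dd}$ and $B_2=\{u\}^d$ are then proper closed ideals. For $j=1,2$ choose a non-zero positive functional $h_j$ vanishing on $B_j$.

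Given a continuous lattice norm $p$, put
$$D_j=\{y:\ (f+h_j)(y)\ge0\ \text{ for all } f\in Q(p)\}.$$
This closed wedge contains $K_Y$ and meets $-K_Y$ only at zero. The set $Q(p)+h_j$ is convex, weak\* compact, and does not contain zero. So the wedge it generates is weak\* closed. By the bipolar theorem, that wedge contains every functional which is non-negative on $D_j$.

Now (ii) gives $f_j\in Q(p)$ such that $f_j+h_j$ is strictly positive. Thus $f_j$ is strictly positive on $B_j$. For any $y>0$, either $0<y\wedge u\in B_1$ or $y\in B_2$. Therefore $\frac12(f_1+f_2)\in Q(p)$ is strictly positive.

(iii)⇒(i). Let $Q$ be the set of first components of the separating pairs of norm at most one. It is a weak\* compact convex set of positive functionals. By (6) and the separation theorem, $p_Q(y)>0$ for $y>0$. So $p_Q$ is a continuous lattice norm. By (iii) and Lemma 3(β), the set $Q$ has a strictly positive member.

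It remains to prove (iii)⇔(iv). We do this in four steps.

*Step 1. Each of* (iii) *and* (iv) *implies that $Y$ has a weak unit.* Let $(x_i)$ be a maximal disjoint family of positive elements of norm one. It is enough to show that the family is countable, for then $e=\sum_n2^{-n}x_n$ is a weak unit.

Under (iv), applied to the set of all measures of total mass one, there is a measure which is positive on all non-zero bands. The disjoint bands $\{x_i\}^{dd}$ are therefore countable in number.

Under (iii), put
$$p(y)=\sup_i\ \sup_{t>0}\big\|\,|y|\wedge tx_i\big\| .$$
This is a lattice seminorm with $p\le\|\cdot\|$, and it is a norm by maximality of the family. We have $p(\sum_{i\in J}x_i)\le1$ for every finite $J$. A strictly positive $f$ majorized by $p$ thus satisfies $\sum_if(x_i)\le1$. So the family is countable.

We may now assume that $Y$ has a weak unit $e$. Let $Y_e$ be the ideal generated by $e$, with the order unit norm. Let $S$ be the Stone space of $\mathcal B(Y)$. Then $Y_e$ is order dense both in $Y$ and in $C(S)$, and $e$ corresponds to the constant function $1$ (see Appendix). Every lattice norm on $Y_e$ or on $C(S)$ is continuous.

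*Step 2. If $Y_e$ has property* (iii)*, so have $Y$ and $C(S)$.* Restrict the given norm to $Y_e$, choose a strictly positive functional majorized by the restriction, and extend it by Lemma 3(α). The extension is strictly positive because $Y_e$ is order dense.

*Step 3. If $Y$ or $C(S)$ has property* (iii)*, so has $Y_e$.* Let $q$ be a lattice norm on $Y_e$. It suffices to find a continuous lattice norm $p$ on the larger space with $p\le q$ on $Y_e$.

On $C(S)$ take
$$p(y)=\inf\{q(u):\ u\in Y_e,\ |y|\le u\}.$$
This is finite because $1\in Y_e$, and it is a norm by order density.

On $Y$ take
$$p(y)=\inf\{q(u)+\|r\|:\ 0\le u\in Y_e,\ 0\le r\in Y,\ |y|\le u+r\}.$$
This is a lattice seminorm with $p\le\|\cdot\|$ on $Y$ and $p\le q$ on $Y_e$. Suppose that $y>0$ and $p(y)=0$. Choose admissible $u_n,r_n$ with $q(u_n)+\|r_n\|\le4^{-n}$. By completeness $r=\sum_n2^nr_n$ exists, and
$$y\le u_n+2^{-n}r\qquad\text{for all } n .$$
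For some $m$ the element $z=(y-2^{-m}r)^+$ is not zero. We have $z\le u_n$ for all $n\ge m$. Hence $z\in Y_e$ and $q(z)=0$, a contradiction. So $p$ is a norm.

*Step 4. Property* (iii) *for $C(S)$ is equivalent to* (iv). Positive functionals on $C(S)$ correspond to measures on $\mathcal B(Y)$. Under this correspondence weak\* convergence becomes pointwise convergence, and strict positivity becomes positivity on all non-zero bands.

If $Q$ is as in (iv), then $p_Q$ is a lattice norm on $C(S)$. Property (iii) and Lemma 3(β) give the required member of $Q$. Conversely, (iv) applied to $Q(p)$ gives (iii). ∎

COROLLARY 4. *Let $Y$ be a Banach lattice.*

(α) *Suppose that $\mathcal B(Y)$ is isomorphic to the band algebra of $C(\Omega,L^\infty(\mu))$, where $\mu$ is a probability measure and $\Omega$ is a non-empty compact space with a countable $\pi$-base. Then $Y$ has properties* (i)–(iv).

(β) *Suppose that $\mathcal B(Y)$ is isomorphic to the band algebra of $C(\Omega)$, where $\Omega$ is a product of uncountably many compact spaces, each with at least two points. Then $Y$ has none of them.*

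Proof. By Theorem 5 it is enough to test (iii) in the two named spaces.

(α) Write $L^\infty(\mu)=C(S_\mu)$, so that the space is $C(\Omega\times S_\mu)$. Let $(U_n)$ be a $\pi$-base of $\Omega$. Choose non-zero continuous functions $h_n\colon\Omega\to[0,1]$ vanishing outside $U_n$.

Given a lattice norm $p$, the function $x\mapsto p(h_n\otimes x)$ is a lattice norm on $L^\infty(\mu)$. By Rokhlin's theorem (see Appendix) and Theorem 5, it majorizes a strictly positive functional. Lemma 3(α) then gives $g_n\in Q(p)$ with $g_n(h_n\otimes x)>0$ for all $x>0$. Every $y>0$ majorizes some $h_n\otimes x$ with $x>0$. Hence $\sum_n2^{-n}g_n\in Q(p)$ is strictly positive.

(β) Fix $\omega\in\Omega$, and let $\Omega_n$ be the set of points differing from $\omega$ in at most $n$ coordinates. The union of these sets is dense, so
$$p(y)=\sum_{n\ge1}2^{-n}\sup_{\Omega_n}|y|$$
is a lattice norm. For each index $\gamma$ choose a non-zero continuous $x_\gamma\colon\Omega\to[0,1]$ which depends only on the $\gamma$-th coordinate and vanishes at $\omega$. For every finite set $J$ of indices,
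$$p\Big(\sum_{\gamma\in J}x_\gamma\Big)\le\sum_{n\ge1}n2^{-n}=2 .$$
Thus each $f\in Q(p)$ vanishes at all but countably many $x_\gamma$, and is not strictly positive. ∎

Remark 5. When $\Omega$ is a single point, (α) contains the theorem of [20] on Banach ideal spaces. Part (β) applies to $C(\{0,1\}^\Gamma)$ with $\Gamma$ uncountable. The positive cone of this space has an interior point, and the product measure defines a strictly positive functional. So these two properties together do not make (6) sufficient for a strict separating pair. A strict separating scale still exists under (6), by Theorem 1.

## APPENDIX

Definition. A *wedge* is a non-empty set closed under addition and under multiplication by non-negative numbers. A point $v$ is an *internal point* of a set $A$ if $A-v$ is absorbing. A *$\pi$-base* is a family of non-empty open sets such that every non-empty open set contains one of them. Compact spaces are Hausdorff.

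A dense wedge $P$ with an interior point is the whole space. Indeed, if $U\subset P$ is open and non-empty, then $v-U$ meets $P$ for every $v$, so $v\in P$.

The separation theorem. *If $v$ lies outside a closed wedge in a locally convex space, then some continuous linear functional is non-negative on the wedge and negative at $v$.*

The extension theorem of M. Riesz. *Let $C$ be a wedge and $M$ a subspace of a linear space $V$, with $M+C=V$. Every linear functional on $M$ which is non-negative on $C\cap M$ has a linear extension to $V$ which is non-negative on $C$.*

Pettis' theorem [18]. *If a subset $A$ of a Fréchet space has the Baire property and is not meagre, then $A+A$ has an interior point.*

Definition. A *lattice norm* is a norm $p$ such that $|x|\le|y|$ implies $p(x)\le p(y)$. A functional is *strictly positive* if it is positive at every $y>0$. A sublattice is *order dense* if every $y>0$ majorizes a non-zero positive element of it. The disjoint complement of $A$ is denoted by $A^d$. An element $e>0$ is a *weak unit* if $\{e\}^d=\{0\}$.

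The representation theorem (see [14]). *Let $Y$ be a Banach lattice with a weak unit $e$. The ideal $Y_e$ is order dense in $Y$, is a Banach lattice in its order unit norm, and has the same band algebra as $Y$. Its Dedekind completion is $C(S)$, where $S$ is the Stone space of this algebra and $e$ corresponds to $1$. In particular, $Y_e$ is an order dense sublattice of $C(S)$.*

Rokhlin's theorem ([19]; see also [4]). *For every probability measure $\mu$, the space $L^\infty(\mu)$ with its norm topology has the Kreps-Yan property.*
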